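\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\id}{\mathrm{id}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dist}{\operatorname{dist}}

\title{Rigidity and a Sharp Noise Threshold for Transport Embeddings of Signed Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The signed cumulative distribution transform (SCDT) turns time warps into straight lines, but it is unstable under additive noise and its range is not geodesic. We determine how much of this behavior is forced. Any continuous transform that linearizes the single chirp family $t\mapsto t+\alpha t^2$ linearizes every time warp, and is an affine function of the SCDT on each generative cluster. An injective transform of this kind can be continuous in the Sobolev norm $H^{-\beta}$ if and only if $\beta<1/2$. For $\beta\ge1/2$, no such transform can even detect the delay of a zero-mean pulse. The passage from chirps to all warps and the threshold $1/2$ both persist for transforms that depend polynomially on the warp. Nevertheless, we construct an explicit injective transform that linearizes all warps, reproduces the SCDT on signals with a prescribed number of lobes, and is stable under white noise. We also prove that a continuous, injective, linearizing transform can have geodesic range.
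\end{abstract}

\section{Introduction}

Transport transforms are useful in signal analysis because they convert deformations of the time axis into linear operations. The cumulative distribution transform (CDT) does this for probability densities \citep{park}, and the signed cumulative distribution transform (SCDT) does it for general signals by treating the positive and negative parts separately \citep{scdt}. Delay and quadratic dispersion can then be estimated by linear least squares \citep{rub20}, and classes of warped templates can be recognized by a nearest subspace search \citep{rub22}. The deformation classes that the CDT makes convex are described by \citet{alr}.

\citet{lrr} studied the geometry behind these methods. They proved that linear interpolation of warps gives constant-speed geodesics within each generative cluster, and that the whole SCDT space is not geodesic. They ended by asking for an understanding of geodesics for noisy data that could lead to more robust classifiers.

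Noise is a particular difficulty for signed signals. On densities, the Wasserstein metric tolerates noise because it behaves like the weak norm $H^{-1}$ \citep{ery}. Taking positive and negative parts destroys the cancellation on which this depends. \citet{ey} analyze how other normalizations of signed data affect convexity and noise amplification. More recently, \citet{aks} obtained a first-order noise expansion for the CDT of a positive density, with numerical procedures for signed signals, and \citet{ars} stabilized a discrete SCDT by thresholding near zero crossings. A fixed amplitude threshold, however, loses information and does not commute with warps. Outside the transform setting, \citet{hsy} study a Riemannian geometry with geodesics for signed signals.

Each of these works examines a particular construction. Here we ask what \emph{any} transform that linearizes warps must look like, and whether a better one exists. The answer has three parts.
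\begin{enumerate}
\item \emph{Inside a cluster there is no alternative to the SCDT.} If a continuous transform linearizes one chirp family, then it linearizes all warps and is an affine function of the SCDT on every cluster (Theorem \ref{thm:rigid} and Corollary \ref{cor:unique}). This is a converse to the geodesic theorem of \citet{lrr}, and it assumes geodesics in only one direction through each signal.
\item \emph{The weak continuity of the CDT cannot be extended to signed signals.} An $H^{-1/2}$-continuous transform that depends polynomially on the chirp parameter is an iterated integral of the primitive of the signal, and is never injective (Theorem \ref{thm:weak} and Corollary \ref{cor:blind}). The exponent $1/2$ is sharp.
\item \emph{Each of the two defects of the SCDT can still be removed.} An explicit injective transform linearizes all warps and is stable under white noise (Theorem \ref{thm:stable}). A second, non-explicit one has convex range, so that any two signals are joined by a unique geodesic (Theorem \ref{thm:geo}).
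\end{enumerate}

Our notation is as follows. The time axis is $\Omega=(0,1)$. Signals belong to $S=L^2(\Omega)$ and are extended by zero, and $S^\circ=S\setminus\{0\}$. The primitive of $s$ is $F_s(t)=\int_0^ts$. For $\beta\ge0$ we put $\nm{s}_{H^{-\beta}}^2=\int_\R(1+\omega^2)^{-\beta}|\mathcal Fs(\omega)|^2\,d\omega$, where $\mathcal F$ is the Fourier transform.

\section{Transforms That Linearize Time Warps}

Section \ref{sec:prelim} fixes the definitions. Sections \ref{sec:rigid} and \ref{sec:weak} contain the rigidity and representation theorems, Section \ref{sec:constr} the two constructions, and Section \ref{sec:ex} some examples.

\subsection{The SCDT, Warps and Chirps}\label{sec:prelim}

For a distribution function $M$ on $[0,1]$, let $M^\dagger(x)=\inf\{t:M(t)\ge x\}$. With the uniform reference, the CDT of a nonzero $s\ge0$ is $s^*=(F_s/\nm s_1)^\dagger$, and $0^*=0$. The SCDT and its metric are
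\[
\widehat s=\big((s^+)^*,\nm{s^+}_1,(s^-)^*,\nm{s^-}_1\big)\in\mathbb H:=(L^2(0,1)\times\R)^2,
\qquad D_S(s_1,s_2)=\nm{\widehat s_1-\widehat s_2}_{\mathbb H}.
\]

For a compact interval $I\subset\Omega$, the set of \emph{warps}
\[
G(I)=\{g\in C^1(I):g'>0,\ g(I)\subset\Omega\}
\]
is open and convex in $C^1(I)$. If $s$ vanishes outside $I$, the warped signal $g_\sharp s$ equals $(g^{-1})'\,s\circ g^{-1}$ on $g(I)$ and zero elsewhere. We call $\{g_\sharp s:g\in G(I)\}$ the \emph{generative cluster} of $s$. Warping preserves $\nm{s^\pm}_1$ and replaces each nonzero $(s^\pm)^*$ by $g\circ(s^\pm)^*$ \citep{scdt}. Hence $g\mapsto\widehat{g_\sharp s}$ is affine.

\begin{definition}
A \emph{transform} is a map $T$ from a warp-invariant subset of $S$ to a real Banach space $E$ such that all the maps
\begin{equation}\label{eq:orbit}
G(I)\ni g\longmapsto T(g_\sharp s)
\end{equation}
are continuous. Let $\mathcal A$ be an affine subspace of $C^1(\Omega)$. We say that $T$ has \emph{degree at most $d$ on $\mathcal A$} if every map \eqref{eq:orbit} is a polynomial of degree at most $d$ on each segment of $\mathcal A|_I\cap G(I)$. When $d=1$ we say that $T$ \emph{linearizes} $\mathcal A$. The words ``all warps'' refer to $\mathcal A=C^1(\Omega)$.
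\end{definition}

The SCDT is a transform, and so is every $L^2$-continuous map. If $E$ is a Hilbert space, linearization means exactly that segments of warps give constant-speed geodesics for the distance $\nm{T(s_1)-T(s_2)}$.

A \emph{chirp family} is a line $\mathcal A=\{\id+\alpha v:\alpha\in\R\}$, where $v$ is one of the following:
\begin{itemize}
\item[(i)] a monic quadratic polynomial with no zero in $\Omega$, such as $t^2$ or $t(t-1)$;
\item[(ii)] a power $t^r$ with $r\in\R\setminus\{0,1\}$;
\item[(iii)] an exponential $e^{rt}$ with $r\ne0$.
\end{itemize}

We use two consequences of Lagrange interpolation without further comment. If polynomials of degree at most $d$ converge pointwise on an interval, then their coefficients converge. A function on a finite-dimensional convex set that has degree at most $d$ on every segment is a polynomial of total degree at most $d$.

\subsection{Rigidity Properties}\label{sec:rigid}

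\begin{theorem}\label{thm:rigid}
If a transform has degree at most $d$ on one chirp family, then it has degree at most $d$ on all warps.
\end{theorem}

The proof is a lowest-weight argument for a Lie algebra of vector fields. It uses derivatives of every order, while $T$ is only continuous. Ordinary mollification would destroy the hypothesis, but averaging over warps of the \emph{template} preserves it. The next lemma, proved in Appendix \ref{app:smooth}, provides such an average. We call a function $\Theta$ on an open subset of $C^\infty(J)$ \emph{smooth} if all iterated directional derivatives $D^m\Theta(h)[u_1,\dots,u_m]$ exist and are jointly continuous in the $C^\infty$ topology. They are then symmetric and multilinear in the $u_i$.

\begin{lemma}\label{lem:smooth}
Let $\Lambda:G(I)\to\R$ be continuous, and let $J\subset\Omega$ be a compact interval whose interior contains $I$. There are a set $O=\{h\in C^\infty(J):\nm{h-\id}_{C^1}<r_0\}\subset G(J)$ with $r_0>0$, and probability measures $\pi_\varepsilon$ on $G(I)$ whose supports shrink to $\id$ as $\varepsilon\to0$, such that
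\[
\Theta_\varepsilon(h)=\int\Lambda(h\circ f)\,d\pi_\varepsilon(f)
\]
is well defined and smooth on $O$ for all small $\varepsilon$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
In cases (i), (ii), (iii), let $\varphi=t,\ t^{r-1},\ e^{rt}$ and $\lambda_k=k+1,\ 1+k(r-1),\ kr$, respectively. Put $v_k=v\varphi^{k-1}$ for $k\ge1$. A direct computation gives
\begin{equation}\label{eq:witt}
v_jv_k'-\lambda_kv_{j+k}\in\operatorname{span}\{v_1,\dots,v_{j+k-1}\},\qquad\lambda_1\ne0.
\end{equation}

Fix $s$ vanishing outside $I$ and $\xi\in E^*$. Apply Lemma \ref{lem:smooth} to $\Lambda(g)=\xi(T(g_\sharp s))$, and write $\Theta=\Theta_\varepsilon$. We have
\[
(h+\alpha v\circ h)\circ f=(\id+\alpha v)\circ(h\circ f).
\]
The hypothesis, applied to the signals $(h\circ f)_\sharp s$, therefore shows that $\alpha\mapsto\Theta(h+\alpha v\circ h)$ has degree at most $d$ near $\alpha=0$, for every $h\in O$.

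For a tuple $\mathbf k=(k_1,\dots,k_m)$ of positive integers, of length $m$ and weight $\sum k_i$, define
\[
c_{\mathbf k}(h)=D^m\Theta(h)[v_{k_1}\circ h,\dots,v_{k_m}\circ h],\qquad h\in O.
\]
We claim that $c_{\mathbf k}\equiv0$ whenever $m>d$. We have just seen this for $\mathbf k=(1,\dots,1)$.

Suppose the claim fails. Among the counterexamples keep those of least weight, among these keep those of greatest length, and among these choose one whose largest entry $n$ is greatest. Write it as $\mathbf k=(n,k_2,\dots,k_m)$, where $n\ge2$. The tuple $(1,k_2,\dots,k_m)$ has smaller weight, so its function vanishes identically. Differentiate this identity at $h$ in the direction $v_{n-1}\circ h$. The derivative of $v_k\circ h$ in that direction is $(v_{n-1}v_k')\circ h$. Using \eqref{eq:witt} and dropping the terms of smaller weight, which vanish, we obtain
\[
0=c_{(n-1,1,k_2,\dots,k_m)}+\lambda_1c_{\mathbf k}+\sum_{i=2}^m\lambda_{k_i}\,c_{(1,k_2,\dots,k_i+n-1,\dots,k_m)}.
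\]
Every tuple here has the same weight as $\mathbf k$. The first term vanishes because its tuple is longer. A term of the sum with $k_i\ge2$ vanishes because its tuple has an entry greater than $n$. A term with $k_i=1$ equals $\lambda_1c_{\mathbf k}$ by symmetry. Thus a positive integer multiple of $\lambda_1c_{\mathbf k}$ is identically zero. This contradiction proves the claim.

Neither $v$ nor $\varphi'$ vanishes on $\Omega$. By the Weierstrass theorem, the functions $v_k\circ h$ span a dense subspace of $C^\infty(J)$. The claim now gives $D^{d+1}\Theta_\varepsilon=0$, so $\Theta_\varepsilon$ has degree at most $d$ on segments of $O$. As $\varepsilon\to0$ we have $\Theta_\varepsilon(h)\to\Lambda(h|_I)$. By density of smooth functions and continuity, $\Lambda$ has degree at most $d$ on segments in a $C^1$-neighborhood of $\id$.

For $g_0\in G(I)$, apply this conclusion to $(g_0)_\sharp s$ and the interval $g_0(I)$. Since $h\mapsto h\circ g_0$ is a linear isomorphism from $C^1(g_0(I))$ onto $C^1(I)$, the same conclusion holds near $g_0$. On any segment of $G(I)$, the function $\Lambda$ is thus locally, and hence globally, a polynomial of degree at most $d$. As $\xi$ was arbitrary, the map \eqref{eq:orbit} agrees with its Lagrange interpolant on each segment.
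\end{proof}

\begin{corollary}\label{cor:unique}
Suppose that $T$ linearizes a chirp family. For each generative cluster $C$ in its domain, there is an affine map $A$ on the convex set $\widehat C$ such that $T(p)=A(\widehat p)$ for all $p\in C$.
\end{corollary}

\begin{proof}
The SCDT is injective, so $A(\widehat p):=T(p)$ is well defined. Both $g\mapsto\widehat{g_\sharp s}$ and $g\mapsto T(g_\sharp s)$ are affine on the convex set $G(I)$. Hence $A$ is affine.
\end{proof}

\begin{remark}
The probability densities that are continuous and positive on some compact subinterval of $\Omega$, and zero elsewhere, form one cluster. On these densities, every transform that linearizes a chirp family is therefore an affine function of the CDT.
\end{remark}

Deformation models usually contain shifts and dilations. In that case any additional deformation has the same effect as a chirp.

\begin{corollary}\label{cor:V}
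Let $V\subset C^2(\Omega)$ be a linear space containing $1$, $t$ and a non-affine function $w$. A transform of degree at most $d$ on $V$ has degree at most $d$ on all warps.
\end{corollary}

\begin{proof}
Choose $t_0$ with $w''(t_0)\ne0$. For small $\varepsilon>0$ put $\phi_\varepsilon(t)=t_0+\varepsilon t$ and
\[
w_\varepsilon(t)=\frac{2\,\big(w(\phi_\varepsilon(t))-w(t_0)-\varepsilon w'(t_0)t\big)}{\varepsilon^2w''(t_0)}.
\]
Then $w_\varepsilon\to t^2$ in $C^1(I)$. The maps $(\id+\alpha w_\varepsilon)\circ\phi_\varepsilon^{-1}$ are the restrictions of a line in $V$. Applying the hypothesis to $(\phi_\varepsilon)_\sharp s$ shows that $\alpha\mapsto T((\id+\alpha w_\varepsilon)_\sharp s)$ has degree at most $d$. Let $\varepsilon\to0$ and use Theorem \ref{thm:rigid}.
\end{proof}

\subsection{Continuity in Weak Norms}\label{sec:weak}

Corollary \ref{cor:unique} leaves open how different clusters are placed relative to one another. Weak continuity removes most of this freedom. We exclude the zero signal, where even the SCDT is discontinuous.

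\begin{theorem}\label{thm:weak}
Let $d\ge1$. Suppose that $T:S^\circ\to E$ is continuous for the $H^{-1/2}$ norm and has degree at most $d$ on a chirp family. Then there is a continuous $\Phi:\R^{d+1}\to E$ such that
\begin{equation}\label{eq:rep}
T(s)=\int_{0<t_1<\dots<t_d<1}\Phi\big(F_s(t_1),\dots,F_s(t_d),F_s(1)\big)\,dt_1\cdots dt_d,\qquad s\in S^\circ.
\end{equation}
\end{theorem}

We first describe $T$ on step signals. Take a \emph{word} $c=(c_1,\dots,c_n)\in\R^n$ and \emph{durations} $\ell_i>0$ with sum $1$. Divide $\Omega$ into consecutive intervals of lengths $\ell_i$, and let $s_{c,\ell}$ equal $c_i/\ell_i$ on the $i$th interval. The following lemma is proved in Appendix \ref{app:words}.

\begin{lemma}\label{lem:words}
Under the hypotheses of Theorem \ref{thm:weak}, there are homogeneous polynomials $Q_c:\R^n\to E$ of degree $d$, with coefficients continuous in $c$, such that $Q_c(\ell)=T(s_{c,\ell})$ for all $c\neq0$ and all durations $\ell$. Call a letter \emph{instantaneous} if its variable in $Q_c$ is set to zero. The value of $Q$ is unchanged when
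\begin{itemize}
\item[(a)] an instantaneous letter $0$ is deleted;
\item[(b)] two adjacent letters $0$ are merged and their durations are added;
\item[(c)] two adjacent instantaneous letters $x,x'$ are replaced by one instantaneous letter $x+x'$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
For levels $z=(z_1,\dots,z_n)$ and $m\in\R$, put
\[
R_{z,m}(\ell)=Q_{(z_1,\,0,\,z_2-z_1,\,0,\,\dots,\,z_n-z_{n-1},\,0,\,m-z_n)}(0,\ell_1,0,\ell_2,\dots,0,\ell_n,0).
\]
This describes a primitive that rests at level $z_i$ for time $\ell_i$ and jumps between levels. By (a) and (c), setting $\ell_i=0$ has the same effect as deleting $z_i$. By (a) and (b), equal adjacent levels can be merged.

Define $\Phi(z_1,\dots,z_d,m)$ to be the coefficient of $\ell_1\cdots\ell_d$ in $R_{(z_1,\dots,z_d),m}$. This function is continuous. For $z\in\R^n$ and a multi-index $j$ with $|j|=d$, let $z^j\in\R^d$ be the list in which each $z_i$ is repeated $j_i$ times. By deletion and merging, $R_{z^j,m}$ is obtained from $R_{z,m}$ by replacing each $\ell_i$ with a sum of $j_i$ new variables. Comparing the coefficients of the product of all new variables, we see that $\ell^j$ has coefficient $\Phi(z^j,m)/j!$ in $R_{z,m}$. For durations with sum $1$, it follows that
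\begin{equation}\label{eq:stair}
R_{z,m}(\ell)=\sum_{|j|=d}\Phi(z^j,m)\frac{\ell^j}{j!}
=\int_{0<t_1<\dots<t_d<1}\Phi\big(Z(t_1),\dots,Z(t_d),m\big)\,dt,
\end{equation}
where $Z$ is the step function with levels $z_i$ and durations $\ell_i$.

Now fix $s\in S^\circ$. Put $z_i=F_s(i/n)$, $m=F_s(1)$ and $c_i=z_i-z_{i-1}$. For $0<\theta<1$, let $s_{n,\theta}$ have word $(c_1,0,\dots,c_n,0)$, with durations alternating between $\theta/n$ and $(1-\theta)/n$. This signal is nonzero for large $n$. Its primitive agrees with $F_s$ at the points $i/n$, and $\nm{s_{n,\theta}}_2^2\le\nm s_2^2/\theta$. Hence $s_{n,\theta}\to s$ weakly in $L^2(\Omega)$, and by compact embedding also in $H^{-1/2}$.

Thus $T(s_{n,\theta})\to T(s)$ for every $\theta\in(0,1)$. These are polynomials in $\theta$ of degree at most $d$, so their values at $\theta=0$ also converge to $T(s)$. By (a), the value at $\theta=0$ is $R_{z,m}(1/n,\dots,1/n)$. The corresponding step functions $Z$ converge uniformly to $F_s$, and \eqref{eq:stair} gives \eqref{eq:rep}.
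\end{proof}

For continuous functions $F,N$ on $[0,1]$ that vanish at $0$, let $F*N$ denote their concatenation. It equals $F(2t)$ on $[0,\frac12]$ and $F(1)+N(2t-1)$ on $[\frac12,1]$.

\begin{corollary}\label{cor:blind}
No transform as in Theorem \ref{thm:weak} is injective. If $d=1$ and $\int s=0$, then $T$ takes the same value on all translates of $s$ that are supported in $[0,1]$.
\end{corollary}

\begin{proof}
Translating a zero-mean signal does not change the distribution of the values of $F_s$. This proves the second assertion.

For the first, we combine the concatenation identity of \citet{chen} with the Thue--Morse construction used for subsequence counts by \citet{manvel}. Let $M_k(F)$ be the image of Lebesgue measure on $\{0<t_1<\dots<t_k<1\}$ under $t\mapsto(F(t_1),\dots,F(t_k))$, and let $M_0=1$. If $A(1)=B(1)=0$, then
\[
M_k(A*B)=2^{-k}\sum_{i=0}^kM_i(A)\otimes M_{k-i}(B).
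\]
Let $A_0$ be the primitive of a nonzero zero-mean signal, and let $B_0=0$. Put $A_{j+1}=A_j*B_j$ and $B_{j+1}=B_j*A_j$. In $M_k(A*B)-M_k(B*A)$, the terms $i=0$ and $i=k$ cancel. By induction, $M_k(A_j)=M_k(B_j)$ for $k\le j$. So $A_d'$ and $B_d'$ are distinct nonzero signals on which \eqref{eq:rep} takes the same value.
\end{proof}

\subsection{A Stable Transform and a Geodesic Transform}\label{sec:constr}

White noise on $\Omega$ belongs to $H^{-\beta}$ only for $\beta>1/2$. By Corollary \ref{cor:blind}, stability under white noise cannot come from continuity in these norms. It can come from the uniform norm of the primitive.

Let $C_0=\{F\in C[0,1]:F(0)=0\}$ with the uniform norm, and identify $s$ with $F_s$. A signal observed in white noise of level $\sigma$ is the element $F_s+\sigma W$ of $C_0$, where $W$ is standard Brownian motion. An increasing homeomorphism $g$ of $[0,1]$ acts by $F\mapsto F\circ g^{-1}$. Both transforms below are affine in every such $g$. They therefore linearize all warps, since extending $g\in G(I)$ to $[0,1]$ by linear interpolation is an affine operation.

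Let $\Psi$ be the set of continuous nondecreasing surjections of $[0,1]$. For $F\in C_0$ and $k\ge1$, define
\[
P_kF(t)=\max_{0\le a_1\le b_1\le\dots\le a_k\le b_k\le t}\ \sum_{i=1}^k\big(F(b_i)-F(a_i)\big).
\]
This is the largest mass that $k$ intervals can collect before time $t$. It is continuous and nondecreasing in $t$, and
\begin{equation}\label{eq:equiv}
P_k(F\circ\psi)=(P_kF)\circ\psi,\qquad\psi\in\Psi.
\end{equation}
Let $\var_k(N)$ be the maximum of $\sum_i|N(b_i)-N(a_i)|$ over $k$ such intervals in $[0,1]$. This is the modulus of variation of \citet{chanturia}. Directly from the definitions,
\begin{equation}\label{eq:lip}
\nm{P_k(F+N)-P_kF}_\infty\le\var_k(N)\le2k\nm N_\infty.
\end{equation}
The complement of $k$ intervals in $[0,t]$ consists of at most $k+1$ intervals. Therefore
\begin{equation}\label{eq:sandwich}
P_kF-P_{k+1}(-F)\ \le\ F\ \le\ P_{k+1}F-P_k(-F).
\end{equation}
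Dropping the shortest of $k+1$ intervals shows that the two bounds differ by at most $2\omega_F(1/(k+1))$, where $\omega_F$ is the modulus of continuity. Both bounds thus converge uniformly to $F$.

Fix an integer $K\ge1$ and a mass scale $0<\mu\le1$. For nondecreasing $M\in C_0$ with $m=M(1)>0$, put
\[
\Gamma(M)=\big(\min\{m/\mu,1\}\,(M/m)^\dagger,\ m\big),\qquad\Gamma(0)=0.
\]
Define
\[
T_K(F)=\Big(2^{-j/2}\big(\Gamma(P_{K+j-1}F),\ \Gamma(P_{K+j-1}(-F))\big)\Big)_{j\ge1}\in\ell^2(\mathbb H).
\]
Let $L:\mathbb H\to\ell^2(\mathbb H)$ be the linear isometry $Lx=(2^{-j/2}x)_{j\ge1}$. Let $S_{K,\mu}$ consist of the signals with $\nm{s^\pm}_1\in\{0\}\cup[\mu,\infty)$ for which $\Omega$ splits into at most $2K$ intervals where $s$ is alternately nonnegative and nonpositive. It contains every probability density in $S$.

\begin{theorem}\label{thm:stable}
The map $T_K$ is a homeomorphism of $C_0$ onto its image and linearizes all warps. For $s\in S_{K,\mu}$ we have $T_K(F_s)=L\widehat s$, so $T_K$ induces the metric $D_S$ on $S_{K,\mu}$. For all $F,N\in C_0$,
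\begin{equation}\label{eq:stable}
\nm{T_K(F+N)-T_K(F)}^2\le12\Big(\frac{\var_K(N)}{\mu}+\var_K(N)^2\Big).
\end{equation}
\end{theorem}

\begin{proof}
Let $M,\widetilde M\in C_0$ be nondecreasing, with masses $m\le\widetilde m$ and $\nm{M-\widetilde M}_\infty\le\delta$. If $m>0$, then
\[
\nm{(M/m)^\dagger-(\widetilde M/\widetilde m)^\dagger}_1=\nm{M/m-\widetilde M/\widetilde m}_1\le2\delta/\widetilde m.
\]
The first components of $\Gamma(M)$ and $\Gamma(\widetilde M)$ therefore differ in $L^1$ by at most $(m/\mu)(2\delta/\widetilde m)+\delta/\mu\le3\delta/\mu$. The bound $3\delta/\mu$ also holds when $m=0$. These components take values in $[0,1]$, so
\[
\nm{\Gamma(M)-\Gamma(\widetilde M)}^2\le3\delta/\mu+\delta^2.
\]
By \eqref{eq:lip} and $\var_{K+j-1}\le j\var_K$, we may take $\delta=j\var_K(N)$ at level $j$. Summing over both signs, with $\sum j2^{-j}=2$ and $\sum j^22^{-j}=6$, proves \eqref{eq:stable}. In particular, $T_K$ takes values in $\ell^2(\mathbb H)$ and is continuous.

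The value $T_K(F)$ determines $P_k(\pm F)$ for all $k\ge K$, and hence determines $F$ by \eqref{eq:sandwich}. Suppose that $T_K(F_n)\to T_K(F)$. For each $k\ge K$, the masses of $P_k(\pm F_n)$ converge, and so do the quantile functions when the limiting mass is positive. Weak convergence of distribution functions to a continuous limit is uniform, so $P_k(\pm F_n)\to P_k(\pm F)$ uniformly. Then \eqref{eq:sandwich} gives $\limsup_n\nm{F_n-F}_\infty\le2\omega_F(1/(k+1))$ for every $k\ge K$. Thus the inverse is continuous.

Linearization follows from \eqref{eq:equiv} and $(\psi\circ g^{-1})^\dagger=g\circ\psi^\dagger$. Finally, if $s\in S_{K,\mu}$ and $k\ge K$, then $P_k(\pm F_s)=F_{s^\pm}$. This gives $T_K(F_s)=L\widehat s$.
\end{proof}

\begin{corollary}\label{cor:threshold}
Let $d\ge1$ and $\beta\ge0$. Let $\mathcal A$ be a chirp family, or a space $V$ as in Corollary \ref{cor:V}. There is an injective, $H^{-\beta}$-continuous transform on $S^\circ$ of degree at most $d$ on $\mathcal A$ if and only if $\beta<1/2$.
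\end{corollary}

\begin{proof}
For $\beta\ge1/2$, continuity in $H^{-\beta}$ implies continuity in $H^{-1/2}$, and Corollaries \ref{cor:V} and \ref{cor:blind} apply. For $\beta<1/2$, the indicators of the intervals $[0,t]$, $t\le1$, are bounded in $H^\beta(\R)$. Hence $\nm{F_s}_\infty\le C_\beta\nm s_{H^{-\beta}}$, and $s\mapsto T_K(F_s)$ has the required properties.
\end{proof}

We next show that the missing geodesics found by \citet{lrr} are not an unavoidable consequence of linearizing warps.

\begin{theorem}\label{thm:geo}
There is a homeomorphism $T_{\rm geo}$ from $C_0$ onto a convex subset of a Hilbert space that linearizes all warps and induces the Wasserstein-2 metric on probability densities. With the distance $\nm{T_{\rm geo}(F_1)-T_{\rm geo}(F_2)}$, the space $C_0$ is uniquely geodesic.
\end{theorem}

\begin{proof}
We separate timing from shape by a canonical parametrization, following an idea of \citet{morse}. Put
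\[
U_F=\sum_{k\ge1}2^{-k}\big(P_kF+P_k(-F)\big).
\]
This function is continuous and nondecreasing, and it equals $F$ when $F$ is nondecreasing. Moreover,
\begin{equation}\label{eq:clock}
\nm{U_{F_1}-U_{F_2}}_\infty\le8\nm{F_1-F_2}_\infty,\qquad\nm F_\infty\le2U_F(1),\qquad U_{mF\circ\psi}=m\,U_F\circ\psi
\end{equation}
for $m>0$ and $\psi\in\Psi$.

If $U_F$ is constant on an interval, then so is every $P_k(\pm F)$, and so is $F$ by \eqref{eq:sandwich}. Each $F\ne0$ therefore factors uniquely as
\[
F=m\,\gamma\circ\psi,\qquad m>0,\quad\psi\in\Psi,\quad\gamma\in\Sigma:=\{\gamma\in C_0:U_\gamma=\id\},
\]
with $m=U_F(1)$ and $\psi=U_F/m$. Every triple $(m,\psi,\gamma)$ occurs. The factors $m$ and $\psi$ depend continuously on $F$. So does $\gamma$, because
\[
\nm{\gamma_n-\gamma}_\infty=\nm{\gamma_n\circ\psi_n-\gamma\circ\psi_n}_\infty
\le\nm{F_n/m_n-F/m}_\infty+\nm{\gamma\circ\psi-\gamma\circ\psi_n}_\infty.
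\]
Thus the factorization is a homeomorphism from $C_0\setminus\{0\}$ onto $(0,\infty)\times\Psi\times\Sigma$.

By Lemma \ref{lem:shape} in the appendix, there is a homeomorphism $\iota$ from $\Sigma$ onto the open unit ball of $\ell^2$. Define
\[
T_{\rm geo}(F)=m\,\big(\psi^\dagger,1,\iota(\gamma)\big)\in L^2(0,1)\times\R\times\ell^2,\qquad T_{\rm geo}(0)=0.
\]
The map $\psi\mapsto\psi^\dagger$ is a homeomorphism from $\Psi$ onto the convex subset of $L^2$ formed by the strictly increasing functions with values in $[0,1]$. The range of $T_{\rm geo}$ is therefore the cone over a bounded convex set, which is convex. The map is a homeomorphism away from $0$, and \eqref{eq:clock} gives continuity in both directions at $0$.

A warp $g$ fixes $m$ and $\gamma$ and replaces $\psi^\dagger$ by $g\circ\psi^\dagger$. A probability density $s$ is sent to $(s^*,1,\iota(\id))$. Convex subsets of a Hilbert space are uniquely geodesic, which completes the proof.
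\end{proof}

\begin{remark}
The homeomorphism $\iota$ is not explicit, and we obtain no modulus of continuity for $T_{\rm geo}$. A geodesic between two elements of $S$ may pass through generalized signals, that is, derivatives of continuous functions.
\end{remark}

\subsection{Examples}\label{sec:ex}

\textit{Example 1: iterated integrals.} For every bounded continuous $\Phi$, formula \eqref{eq:rep} defines a transform of degree at most $d$ on all warps. Indeed, after a change of variables, a warp $g$ only multiplies the integrand by $g'(t_1)\cdots g'(t_d)$. This transform is even $H^{-1}$-continuous, since the $H^{-1}$ norm controls $\nm{F_s}_{L^2(\Omega)}$ and $|F_s(1)|$. So all these transforms occur in Theorem \ref{thm:weak}.

\medskip\noindent
\textit{Example 2: affine warps are not rigid.} For $s\in S^\circ$, normalize the nonzero function $|F_s\,(F_s-F_s(1))|$ to a probability density. Let $b$ be its mean and $a$ its standard deviation, and put
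\[
T(s)=\big(a,\ b,\ a\,s(a\,\cdot+b)\big)\in\R^2\times H^{-1}(\R).
\]
This map is injective and $H^{-1}$-continuous. The warp $t\mapsto\omega t+\tau$ sends $(a,b)$ to $(\omega a,\omega b+\tau)$ and fixes the last component, so $T$ linearizes affine warps. By Corollary \ref{cor:blind} it does not linearize all warps, and the exponents $r=0,1$ must be excluded in Theorem \ref{thm:rigid}.

Together with Corollary \ref{cor:threshold}, this gives a dichotomy for linear spaces $V\subset C^2(\Omega)$ containing $1$ and $t$. An injective $H^{-1}$-continuous transform on $S^\circ$ can linearize $V$ if and only if $V=\operatorname{span}\{1,t\}$.

\section{An Application: Subspace Classification in White Noise}

The SCDT subspace classifiers of \citet{rub22} represent class $c$ by a subspace, or a union of subspaces, $\widehat V^{(c)}\subset\mathbb H$. They return the class whose model is nearest to $\widehat s$. Theorem \ref{thm:stable} lets us keep these models and apply them to a noisy test signal, by returning the class for which $L\widehat V^{(c)}$ is nearest to $T_K(F_s+\sigma W)$.

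\begin{corollary}\label{cor:noise}
Let $u>0$ and $\eta=\sigma(\sqrt{8K}+u)$. With probability at least $1-e^{-u^2/2}$, simultaneously for all $F\in C_0$,
\[
\nm{T_K(F+\sigma W)-T_K(F)}^2\le12(\eta/\mu+\eta^2).
\]
On this event, the rule above returns $c$ for every $s\in S_{K,\mu}$ whose noiseless margin satisfies
\[
\min_{c'\ne c}\dist(\widehat s,\widehat V^{(c')})-\dist(\widehat s,\widehat V^{(c)})>\sqrt{48(\eta/\mu+\eta^2)}.
\]
\end{corollary}

\begin{proof}
The first assertion follows from \eqref{eq:stable} and Lemma \ref{lem:bm}. The second follows because $T_K(F_s)=L\widehat s$, the map $L$ is an isometry, and distance to a set is $1$-Lipschitz.
\end{proof}

No smoothness or pointwise lower bound is required of $s$. Since $S_{K,\mu}$ is invariant under warps, the error bound is uniform over each generative cluster in it.

\begin{remark}
Suppose that independent $N(0,\tau^2)$ errors are added to $s$ on $n$ equal cells. The primitive of the noise is the piecewise linear interpolant of $\tau n^{-1/2}W$. Interpolation does not increase $\var_K$, so Corollary \ref{cor:noise} applies with $\sigma=\tau/\sqrt n$, and the error tends to zero as $n\to\infty$. In contrast, the positive mass recorded by the SCDT tends to $\int_\Omega\mathbb E(s(t)+\tau Z)^+dt>\nm{s^+}_1$, where $Z$ is standard normal. Each level of $T_K$ costs $O(n)$ operations, by the recursion
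\[
P_kF(t)=\max_{b\le t}\Big[F(b)+\max_{a\le b}\big(P_{k-1}F(a)-F(a)\big)\Big],\qquad P_0F=0.
\]
\end{remark}

\begin{remark}
For fixed $K$ and $\mu$, no estimator of $\widehat s$ improves on the rate $\sqrt\sigma$ uniformly over $S_{K,\mu}$. Consider the two densities that spread masses $\frac12\pm\sigma$ and $\frac12\mp\sigma$ uniformly over $(0,\frac13)$ and $(\frac23,1)$. Their squared Wasserstein distance is at least $2\sigma/9$. Their $L^2$ distance is a fixed multiple of $\sigma$, so every test between them has error probability bounded away from zero.
\end{remark}

\section{Conclusion}

A transform that makes one chirp family geodesic is, on each generative cluster, an affine function of the SCDT. The remaining freedom lies in those affine maps and in how the clusters are fitted together. This freedom is too small to allow an injective transform that is continuous in $H^{-1/2}$. It is large enough to allow stability under white noise, and also a geodesic range. Two questions remain open here. We do not know whether Theorem \ref{thm:rigid} holds for every non-affine analytic $v$ without zeros, when shifts and dilations are not assumed. We also do not know whether one explicit transform can have both a convex range and a bound like \eqref{eq:stable}.

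\begin{thebibliography}{99}

\bibitem[Aldroubi et al.(2021)]{alr}
A. Aldroubi, S. Li and G. K. Rohde. Partitioning signal classes using transport transforms for data analysis and machine learning. \emph{Sampl. Theory Signal Process. Data Anal.} 19, 2021.

\bibitem[Aldroubi et al.(2022)]{scdt}
A. Aldroubi, R. D\'iaz Mart\'in, I. Medri, G. K. Rohde and S. Thareja. The signed cumulative distribution transform for 1-D signal analysis and classification. \emph{Found. Data Sci.} 4, 2022.

\bibitem[Antil et al.(2026a)]{aks}
H. Antil, R. Khatri and A. Saxena. Additive noise, shift recovery, and signed signals in the cumulative distribution transform. arXiv:2606.11432, 2026.

\bibitem[Antil et al.(2026b)]{ars}
H. Antil, G. Rohde and A. Saxena. A discrete cumulative distribution transform via optimal transport. arXiv:2606.12131, 2026.

\bibitem[Bauerschmidt et al.(2024)]{blw}
R. Bauerschmidt, I. Losev and P. Wildemann. Probabilistic definition of the Schwarzian field theory. arXiv:2406.17068, 2024.

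\bibitem[Bogachev(2010)]{bogachev}
V. I. Bogachev. \emph{Differentiable Measures and the Malliavin Calculus}. Amer. Math. Soc., 2010.

\bibitem[Borell(1975)]{borell}
C. Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 1975.

\bibitem[Chanturia(1974)]{chanturia}
Z. A. Chanturia. The modulus of variation of a function and its application in the theory of Fourier series. \emph{Dokl. Akad. Nauk SSSR} 214, 1974.

\bibitem[Chen(1957)]{chen}
K.-T. Chen. Integration of paths, geometric invariants and a generalized Baker--Hausdorff formula. \emph{Ann. of Math.} 65, 1957.

\bibitem[Engquist et al.(2020)]{ery}
B. Engquist, K. Ren and Y. Yang. The quadratic Wasserstein metric for inverse data matching. \emph{Inverse Problems} 36, 2020.

\bibitem[Engquist and Yang(2022)]{ey}
B. Engquist and Y. Yang. Optimal transport based seismic inversion: beyond cycle skipping. \emph{Comm. Pure Appl. Math.} 75, 2022.

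\bibitem[Han et al.(2023)]{hsy}
R. Han, D. Slep\v{c}ev and Y. Yang. HV geometry for signal comparison. arXiv:2304.11538, 2023.

\bibitem[Li et al.(2022)]{lrr}
S. Li, A. H. M. Rubaiyat and G. K. Rohde. Geodesic properties of a generalized Wasserstein embedding for time series analysis. arXiv:2206.01984, 2022.

\bibitem[Manvel et al.(1991)]{manvel}
B. Manvel, A. Meyerowitz, A. Schwenk, K. Smith and P. Stockmeyer. Reconstruction of sequences. \emph{Discrete Math.} 94, 1991.

\bibitem[Morse(1936)]{morse}
M. Morse. A special parameterization of curves. \emph{Bull. Amer. Math. Soc.} 42, 1936.

\bibitem[Park et al.(2018)]{park}
S. R. Park, S. Kolouri, S. Kundu and G. K. Rohde. The cumulative distribution transform and linear pattern classification. \emph{Appl. Comput. Harmon. Anal.} 45, 2018.

\bibitem[Rubaiyat et al.(2020)]{rub20}
A. H. M. Rubaiyat, K. M. Hallam, J. M. Nichols, M. N. Hutchinson, S. Li and G. K. Rohde. Parametric signal estimation using the cumulative distribution transform. \emph{IEEE Trans. Signal Process.} 68, 2020.

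\bibitem[Rubaiyat et al.(2022)]{rub22}
A. H. M. Rubaiyat et al. End-to-end signal classification in signed cumulative distribution transform space. arXiv:2205.00348, 2022.

\bibitem[Toru\'nczyk(1981)]{tor}
H. Toru\'nczyk. Characterizing Hilbert space topology. \emph{Fund. Math.} 111, 1981. Correction in \emph{Fund. Math.} 125, 1985.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Smoothing by random warps}\label{app:smooth}

We use the Malliavin--Shavgulidze measure. Its change of variables formula is known; see \citet[Section 11.5]{bogachev} and \citet[Proposition 11]{blw}. We derive the version with free endpoints that we need.

Let $I=[a,b]$. Describe $f\in C^1(I)$ with $f'>0$ by $f(a)$ and $y=\log f'$. Let $\nu$ be the product of Lebesgue measure for $(f(a),y(a))\in\R^2$ and Wiener measure for $y-y(a)$. Let $\phi$ be a smooth increasing diffeomorphism of $\R$ such that $\zeta=\log\phi'$ has compact support. Then, for nonnegative or integrable $H$,
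\begin{equation}\label{eq:cov}
\int H(f)\,d\nu(f)=\int H(\phi\circ f)\,\rho_\phi(f)\,d\nu(f),
\end{equation}
where
\[
\rho_\phi(f)=\sqrt{\phi'(f(a))\,\phi'(f(b))}\;
\exp\Big(-\big[\zeta'(f)f'\big]_a^b+\int_a^b\big(\zeta''-\tfrac12(\zeta')^2\big)(f)\,(f')^2\,dt\Big).
\]

To see this, note that composition with $\phi$ replaces $y$ by $y+\zeta(f)$. This adds the adapted drift $q=\zeta'(f)e^y$. The induced map on $(f(a),y(a))$ is a diffeomorphism of $\R^2$ with Jacobian $\phi'(f(a))$. Girsanov's theorem gives \eqref{eq:cov} with density
\[
\phi'(f(a))\exp\Big(-\int_a^bq\,dy-\frac12\int_a^bq^2\,dt\Big).
\]
To justify its use, first take $H\ge0$ supported in $\{\nm y_\infty\le R\}$, and stop the drift as soon as $|y|\ge R+2\nm\zeta_\infty+1$. The stopped drift is bounded. When stopping occurs, $H$ vanishes on both the stopped and the unstopped shift of the path. So the formula holds for these $H$, and monotone convergence removes the restriction. Finally, It\^o's formula gives
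\[
dq=\zeta''(f)(f')^2\,dt+q\,dy+\tfrac12q\,dt,
\]
and $\int_a^bq\,dt=[\zeta(f)]_a^b$. Eliminating $\int q\,dy$ yields $\rho_\phi$.

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
Put
\[
\mathcal N(f)=(f(a)-a)^6+\int_Iy^6+\iint_{I\times I}\frac{(y(t)-y(t'))^6}{|t-t'|^3}\,dt\,dt'.
\]
This is the sixth power of the norm of $(f(a)-a,y)$ in $X=\R\times W^{1/3,6}(I)$, and it is a continuous polynomial on $X$. The space $W^{1/3,6}(I)$ contains $C^1(I)$ and embeds continuously in $C(I)$. Brownian paths lie in it almost surely, since their increments have sixth moment $15|t-t'|^3$. A centered Gaussian measure on a separable Banach space gives positive mass to every ball about the origin. Hence $0<\nu(\mathcal N<\varepsilon)<\infty$ for all $\varepsilon>0$.

Choose a nonnegative $\theta\in C_c^\infty(-1,1)$ that equals $1$ near $0$. Let $\chi_\varepsilon$ be the multiple of $\theta(\mathcal N/\varepsilon)$ with $\nu$-integral $1$, taken to be zero where $\mathcal N=\infty$. Put $\pi_\varepsilon=\chi_\varepsilon\nu$. The supports of these measures shrink to $\id$ in $C^1(I)$. As a function on $X$, each $\chi_\varepsilon$ has bounded derivatives of every order.

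Choose a compact interval $J_0$ with $I\subset\operatorname{int}J_0$ and $J_0\subset\operatorname{int}J$. Choose a $C^1$-ball $B\subset G(I)$ about $\id$ on which $\Lambda$ is bounded, $f(I)\subset J_0$ and $\frac12\le f'\le2$. Then $\nu(B)<\infty$. If $r_0$ and $\varepsilon$ are small, every $h\in O$ satisfies $J_0\subset\operatorname{int}h(J)$, and $h\circ f\in B$ for all $f$ in the support of $\pi_\varepsilon$.

Extend $h$ to a smooth diffeomorphism of $\R$ with derivative $1$ outside a compact set. Applying \eqref{eq:cov} with $\phi=h^{-1}$ gives
\begin{equation}\label{eq:moved}
\Theta_\varepsilon(h)=\int_B\Lambda(f)\,\chi_\varepsilon(\phi\circ f)\,\rho_\phi(f)\,d\nu(f).
\end{equation}
The right side involves only $\phi|_{J_0}$, and the argument of $\Lambda$ no longer depends on $h$.

The coordinates of $\phi\circ f$ in $X$ are $\big(\phi(f(a))-a,\ y+(\log\phi')\circ f\big)$. Composition with $f$ is a bounded linear map from $C^1(J_0)$ to $W^{1/3,6}(I)$, uniformly for $f\in B$. It follows from this and the formula for $\rho_\phi$ that $\chi_\varepsilon(\phi\circ f)\rho_\phi(f)$ is Fr\'echet $C^\infty$ on $\{\phi\in C^3(J_0):\phi'>0\}$. Each derivative is bounded uniformly in $f\in B$ and locally uniformly in $\phi$. We may therefore differentiate \eqref{eq:moved} under the integral sign to every order. Since inversion $h\mapsto h^{-1}|_{J_0}$ is smooth from $O$ to $C^\infty(J_0)$, the function $\Theta_\varepsilon$ is smooth.
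\end{proof}

\subsection{Instantaneous letters}\label{app:words}

\begin{proof}[Proof of Lemma \ref{lem:words}]
Let $\mathcal G$ be the convex set of increasing bi-Lipschitz homeomorphisms of $[0,1]$. We first show that $g\mapsto T(g_\sharp s)$ has degree at most $d$ on segments of $\mathcal G$, for every $s\in S^\circ$.

Approximate the endpoints of a segment by $C^1$ diffeomorphisms of $[0,1]$ whose derivatives converge almost everywhere and are uniformly bounded above and away from zero. Approximate $s$ by its restrictions to $[1/n,1-1/n]$. At each point of the segment the warped signals converge weakly in $L^2$. Their norms also converge, since $\nm{g_\sharp s}_2^2=\int s^2/g'$. So they converge in $L^2$, and the conclusion of Theorem \ref{thm:rigid} passes to the limit.

The signal $s_{c,\ell}$ is obtained from the signal with equal durations by a piecewise affine map that depends affinely on $\ell$. For $c\ne0$, it follows that $T(s_{c,\ell})$ is a polynomial of degree at most $d$ on the open simplex. Let $Q_c$ be its unique homogeneous extension of degree $d$. Its coefficients are fixed linear combinations of finitely many values $T(s_{c,\ell})$, so they are continuous in $c\ne0$.

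We now prove the rules when the words before and after the operation are both nonzero. It suffices to check them when the remaining durations are positive and sum to $1$. Rule (a) follows from $L^2$-continuity. In rule (b) the two signals are equal.

For (c), the case $xx'=0$ is (a). If $xx'>0$, give the two letters durations $\lambda x/(x+x')$ and $\lambda x'/(x+x')$. They then produce the same signal as one letter $x+x'$ of duration $\lambda$, and we let $\lambda\to0$. If $xx'<0$ and $|x|\ne|x'|$, the case just proved lets us split the letter of larger modulus so that an adjacent pair of opposite letters appears. In view of (a), it remains to prove the following.

\smallskip
\emph{Claim. An adjacent instantaneous pair $x,-x$ can be deleted, if the remaining word $c'$ is nonzero.}
\smallskip

Fix positive durations $\ell'$ for $c'$. Let $s$ be the signal of the longer word $c$ with equal durations, and let $Y$ be the interval occupied by the pair. Let $g_0$ be the nondecreasing piecewise affine map that collapses $Y$ to a point and gives the other letters the durations $\ell'$. For $g\in\mathcal G$ and $0<\varepsilon\le1$, put
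\[
g_\varepsilon=(1-\varepsilon)g_0+\varepsilon g\in\mathcal G.
\]
The transform is a polynomial on the triangle with vertices $g_0,\id,g$, with the vertex $g_0$ removed. Hence $\lim_{\varepsilon\to0}T((g_\varepsilon)_\sharp s)$ exists and does not depend on $g$. Taking $g=\id$ identifies this limit as the value of $Q_c$ with the pair instantaneous.

The primitive of $s\mathbf 1_Y$ is a tent of height $x$. For $\delta>0$, choose $g\in\mathcal G$, equal to the identity outside $Y$, that turns this tent into a translated and dilated copy of $x\kappa_\delta$, where
\[
\kappa_\delta(t)=\frac1{\log(1+1/\delta)}\,\max\Big\{0,\ \log\frac{1+\delta}{|t|+\delta}\Big\}.
\]
Such a $g$ exists because $\kappa_\delta$ is a bi-Lipschitz bijection onto $[0,1]$ on each half of $[-1,1]$. The radial extension of $\kappa_\delta$ to the plane has Dirichlet integral at most $2\pi/\log(1+1/\delta)$. By the trace inequality, the homogeneous seminorm $\nm{\kappa_\delta}_{\dot H^{1/2}}$ tends to zero with $\delta$. This seminorm is invariant under translations and dilations. On $Y$ the map $g_\varepsilon$ is a constant plus $\varepsilon g$, so
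\[
\nm{(g_\varepsilon)_\sharp(s\mathbf 1_Y)}_{H^{-1/2}}\le|x|\,\nm{\kappa_\delta}_{\dot H^{1/2}}\qquad\text{for all }\varepsilon.
\]
The rest of $(g_\varepsilon)_\sharp s$ converges to $s_{c',\ell'}$ in $L^2$. Let $\varepsilon\to0$ and then $\delta\to0$. Continuity of $T$ at $s_{c',\ell'}$ shows that the limit above equals $T(s_{c',\ell'})$. This proves the claim.

In particular, $Q_c(\ell)=Q_{(c,1,-1)}(\ell,0,0)$ for $c\ne0$. Use this identity to define $Q_c$ when $c=0$. The extended word is never zero, so continuity of the coefficients and the three rules hold for all words.
\end{proof}

\subsection{The modulus of variation of Brownian motion}

\begin{lemma}\label{lem:bm}
For $u>0$, we have $\mathbb P\big(\var_K(W)>\sqrt{8K}+u\big)\le e^{-u^2/2}$.
\end{lemma}

\begin{proof}
Fix $h>0$. Let $\tau_0=0$, and let $\tau_j$ be the first time after $\tau_{j-1}$ at which $|W-W(\tau_{j-1})|=h$. Let $n_h$ be the number of $j\ge1$ with $\tau_j\le1$. Orthogonality of martingale increments gives $h^2\,\mathbb En_h\le1$.

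The path $W$ stays within $h$ of a step function with total variation $hn_h$. Hence $\var_K(W)\le2Kh+hn_h$, and the choice $h=(2K)^{-1/2}$ gives $\mathbb E\var_K(W)\le\sqrt{8K}$.

Finally, $\var_K(W)$ is the supremum of a separable family of centered Gaussian variables with variance at most $1$. Such a supremum exceeds its mean by $u$ with probability at most $e^{-u^2/2}$, by the Borell--Tsirelson--Ibragimov--Sudakov inequality \citep{borell}.
\end{proof}

\subsection{The space of shapes}

We use the following theorem of \citet{tor}. Let $\mathcal Q=[0,1]^{\mathbb N}$, and let $X$ be a separable, completely metrizable absolute retract. Then $X$ is homeomorphic to $\ell^2$ if it has this property: for each open cover $\mathcal W$ of $X$, every continuous map $\mathbb N\times\mathcal Q\to X$ is $\mathcal W$-close to a continuous map under which the images of the sets $\{n\}\times\mathcal Q$ form a discrete family. Here two maps are $\mathcal W$-close if their values at each point lie in a common member of $\mathcal W$.

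\begin{lemma}\label{lem:shape}
The space $\Sigma=\{\gamma\in C_0:U_\gamma=\id\}$ is homeomorphic to $\ell^2$, and hence to its open unit ball.
\end{lemma}

\begin{proof}
By \eqref{eq:clock}, $\Sigma$ is closed in $C_0$. The factorization in the proof of Theorem \ref{thm:geo} gives a continuous retraction $\Pi:C_0\setminus\{0\}\to\Sigma$, namely $\Pi(F)=\gamma$. The set $C_0\setminus\{0\}$ is an open contractible subset of a Banach space, so it is an absolute retract. Thus $\Sigma$ is a separable, complete absolute retract.

Put $\psi_0(t)=\min\{2t,1\}$. Then $\gamma*0=\gamma\circ\psi_0$, so $\Pi(\gamma*0)=\gamma$ for $\gamma\in\Sigma$. Given an open cover $\mathcal W$ of $\Sigma$, let $2\delta(\gamma)$ be the supremum of the radii $\rho\le1$ for which the open ball of radius $\rho$ about $\gamma*0$ lies in $\Pi^{-1}(A)$ for some $A\in\mathcal W$. The function $\delta$ is positive and continuous.

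For $n\ge1$, let $Z_n\in C_0$ consist of tents of heights $(n/(n+1))^j$ on the intervals $[1-2^{-j},1-2^{-j-1}]$, $j\ge0$, with $Z_n(1)=0$. Define
\[
h_n(\gamma)=\Pi\big(\gamma*\delta(\gamma)Z_n\big).
\]
Each $h_n$ is continuous and $\mathcal W$-close to the identity. Near $t=1$, the successive peak heights of $h_n(\gamma)$ above its terminal value have ratio $n/(n+1)$. The sets $h_n(\Sigma)$ are therefore pairwise disjoint.

They also form a locally finite family. Otherwise there are $\gamma_i,\gamma\in\Sigma$ and $n_i\to\infty$ with $h_{n_i}(\gamma_i)\to\gamma$. Put $\delta_i=\delta(\gamma_i)$ and factor
\[
\gamma_i*\delta_iZ_{n_i}=m_i\,h_{n_i}(\gamma_i)\circ\psi_i.
\]
By \eqref{eq:clock}, $\nm{m_i\psi_i-\psi_0}_\infty\le8\delta_i$, and in particular $m_i\le5$. So $h_{n_i}(\gamma_i)$ has at least $n_i$ nonoverlapping oscillations of height at least $\delta_i/(5e)$. A uniformly convergent sequence is equicontinuous, which forces $\delta_i\to0$. Then $m_i\to1$ and $\psi_i\to\psi_0$, and the factorization gives $\gamma_i*0\to\gamma*0$. Thus $\gamma_i\to\gamma$ and $\delta_i\to\delta(\gamma)>0$, a contradiction.

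Now let $\phi:\mathbb N\times\mathcal Q\to\Sigma$ be continuous. The map $(n,q)\mapsto h_n(\phi(n,q))$ is $\mathcal W$-close to $\phi$. Its images of the sets $\{n\}\times\mathcal Q$ are compact, pairwise disjoint and locally finite, so they form a discrete family. Toru\'nczyk's theorem applies.
\end{proof}

\end{document}
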